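\documentclass[10pt, reqno, a4paper]{amsart}

\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{a4wide}
\usepackage[colorlinks, linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cum}{cum}

\begin{document}

\title[Critical drift regularity for SDEs with Hermite processes]{The critical drift regularity for estimation and singularity of laws for SDEs driven by Hermite processes}
\author{Claude}
\date{Autonomous unpublished manuscript}


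\begin{abstract}
We determine how regular a drift must be in order to be separable, on a bounded time interval, from additive Hermite noise of order $q\geq 2$ and Hurst index $H$. The drift may depend on the noise in any way. When regularity is measured in the mean, the critical exponent is $H+(1-H)/q$ for odd $q$ and $H+2(1-H)/q$ for even $q$. Above this exponent, the laws with and without drift are singular, and the whole drift path, the noise intensity, and $H$ can be estimated consistently from discrete data. At the exponent itself, a Girsanov-type formula holds. In particular, every non-zero drift that is absolutely continuous or deterministic makes the law of the Rosenblatt process singular, whereas a certain independent, continuous, non-decreasing drift leaves it equivalent.
\end{abstract}

\maketitle

\section{Introduction}

Hermite processes are a standard model of self-similar noise with long memory. They arise as limits of sums of non-linear functions of strongly dependent Gaussian variables \cite{DM79,Taq79}, and they are indexed by an order $q$ and a Hurst parameter $H\in(1/2,1)$. Order one gives the fractional Brownian motion (FBM), order two gives the Rosenblatt process, and only the first of these is Gaussian. A systematic account is given in \cite{Tud13}.

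For equations driven by an FBM, the Girsanov theorem \cite{DU99,NVV99} shows that a sufficiently smooth drift does not change the null sets of the law. Such a drift cannot be identified in bounded time. For $q\geq2$, much of the statistical literature likewise treats either the drift over long horizons \cite{NT19} or the parameters of the noise at high frequency. Quadratic variations are analysed in \cite{TV09,CTV11}, asymptotically normal estimators of the Hurst parameter and of the integrated volatility are constructed in \cite{AT23,ALT26}, and the Hurst parameter, order, and intensity of the noise in a non-linear equation are estimated in \cite{CK25}.

\v Coupek, K\v r\'i\v z, and Maslowski \cite{CKM24} discovered that the Rosenblatt process behaves differently from the FBM. For the equation
\begin{equation}\label{eq:SDE}
\mathrm{d}X(t)=\lambda f(X(t))\dd t+\sigma\dd Z(t),\qquad X(0)=X_0,
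\end{equation}
with Rosenblatt noise $Z$ and locally Lipschitz $f$, they estimate $(\lambda,\sigma,H)$ strongly consistently from $N$ observations in $[0,1]$, and they deduce that different values of $\lambda$ give singular laws. Their idea, which we also follow, is to read the noise off the fine structure of the path and subtract it. They use the fact from \cite{TV09} that the renormalized quadratic variation of $Z$ converges to $Z(1)$. This fails for $q\geq3$, and that case is left open in \cite{CKM24}.

The present paper finds the exact range of this phenomenon. We consider
\begin{equation}\label{eq:model}
X(t)=A(t)+\sigma Z(t),\qquad t\in[0,1],
\end{equation}
where
\begin{itemize}
\item $Z$ is an Hermite process of known order $q\geq2$ with unknown $H\in(1/2,1)$,
\item $\sigma>0$ is unknown,
\item $A$ is an unknown continuous process, called the drift, which need not be parametric, adapted, or of bounded variation.
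\end{itemize}
Every solution to an SDE with additive Hermite noise has this form. The answer depends on the parity of $q$ through the exponent
\begin{equation}\label{eq:beta}
\beta_*:=\begin{cases} H+\dfrac{1-H}{q}, & q\text{ odd},\\[8pt] H+\dfrac{2(1-H)}{q}, & q\text{ even}.\end{cases}
\end{equation}
Our main result consists of Theorems \ref{thm:sing} and \ref{thm:girsanov}. If $A\not\equiv0$ almost surely and
\begin{equation}\label{eq:littleo}
\sup_{t\in[h,1-h]}\E|A(t+h)-2A(t)+A(t-h)|=o(h^{\beta_*}),\qquad h\to0,
\end{equation}
then the laws of $X$ and $\sigma Z$ are singular. If $o$ is replaced by $O$, they can be equivalent. Singularity also holds for all non-zero absolutely continuous drifts and for all non-zero deterministic drifts. For $q\geq3$, it holds for all non-zero drifts of bounded variation. The Rosenblatt process, for which $\beta_*=1$, is exceptional in this last respect. Although \cite{CKM24} excludes a Girsanov theorem of the usual kind, we have
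\begin{equation}\label{eq:introG}
\E\,G(Z+L)=\E\big[\eta^2G(Z)\big]
\end{equation}
for all bounded Borel $G$. Here $\eta$ is a standard normal variable and $L$ is a continuous non-decreasing process that is independent of $Z$.

Formula \eqref{eq:introG} is a form of Dynkin's isomorphism \cite{Dyn84} for a stable process, and isomorphisms for higher even Wick powers are developed in \cite{MR99}. Our contribution on this side is to show that the isomorphism produces admissible drifts of exactly the critical regularity. A different link between stable processes and the Rosenblatt process appears in \cite{BGT15}. Singularity under smooth deterministic shifts is also known for the $\Phi^4_3$ measure, see \cite{FP26}.

Section \ref{sec:prelim} contains a moment bound for non-linear functionals of Hermite processes, in the spirit of the reduction principle of \cite{DM79,Taq79}. In section \ref{sec:var}, we use it to reconstruct the noise from variations built on Lipschitz functions, which tolerate much rougher drifts than the quadratic variation does. In subsection \ref{sub:all}, we estimate $(A,\sigma,H)$ from discrete data. For equation \eqref{eq:SDE}, this gives consistency for every $q\geq2$. For $q=2$ and unknown $H$ and $\sigma$, it gives the rate that \cite{CKM24} obtains when they are known. Singularity is proved in subsection \ref{sub:sing}. In subsection \ref{sub:indep}, we show that the threshold for estimation drops to the H\"older exponent $H$ if the drift is independent of the noise. The Girsanov-type formulas are proved in section \ref{sec:equiv}.

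\section{Preliminaries}\label{sec:prelim}

Fix $q\geq2$, and let $r=1$ if $q$ is odd and $r=2$ if $q$ is even. For $H\in(1/2,1)$, set
\[
\theta:=\frac{1-H}{q},\qquad \tau:=r\theta\in(0,\tfrac12),\qquad \rho:=\min\{\tau,\tfrac12-\tau\},
\]
so that $\beta_*=H+\tau\leq1$, with equality only for $q=2$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $\|\cdot\|_\infty$ for the supremum norm on $[0,1]$.

Let $W$ be a two-sided Wiener process, $I_k$ its multiple integrals, and $D$ the Malliavin derivative \cite{Nua06}. Put $e_s(x):=c_\theta(s-x)_+^{-1/2-\theta}$ with $c_\theta^{-2}=\mathrm{B}(1/2-\theta,2\theta)$, so that $\int_\R e_se_t=|s-t|^{-2\theta}$. For a bounded Borel function $g$ with compact support, define
\[
Z_0(g):=\int g(s)\dd s,\qquad Z_k(g):=I_k\Big(\int g(s)\,e_s^{\otimes k}\dd s\Big),\quad 1\leq k\leq q,
\]
and write $Z_k(t):=Z_k(\one_{[0,t]})$. For $k\geq1$,
\begin{equation}\label{eq:cov}
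\E Z_k(g)^2=k!\iint g(s)g(t)|s-t|^{-2k\theta}\dd s\dd t,
\end{equation}
and $Z_k$ is an Hermite process of order $k$ with Hurst parameter $1-k\theta$. The noise in \eqref{eq:model} is $Z:=Z_q$. It differs from the process with unit variance by a smooth function of $H$, which we absorb into $\sigma$. Any process with this law has such a representation on an extension of the probability space.

We use the following standard facts \cite{PT11,Tud13}. The joint law of all the $Z_k(g)$ is invariant under translations of the functions $g$, and
\begin{equation}\label{eq:scaling}
\{Z_k(g(\cdot/c))\}_{k,g}\overset{d}{=}\{c^{1-k\theta}Z_k(g)\}_{k,g},\qquad c>0.
\end{equation}
The paths of $Z_k$ on $[0,1]$ are H\"older continuous of every order below $1-k\theta$, with H\"older constants in every $L^p$. By the diagram formula, the joint moment of $Z_{k_1}(1),\dots,Z_{k_d}(1)$ is a sum of positive terms indexed by the loopless multigraphs with degrees $k_1,\dots,k_d$. The joint cumulant is the sum over the connected ones.

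\begin{Lemma}\label{lem:lip}
For fixed $k$, $g$, and $p<\infty$, the map $H\mapsto Z_k(g)\in L^p(\Omega)$ is locally Lipschitz on $(1/2,1)$.
\end{Lemma}

\begin{proof}
Indicate the parameter by a superscript. For $s<t$, we have
\[
\int_\R e^{\theta}_se^{\theta'}_t=c_\theta c_{\theta'}\mathrm{B}(1/2-\theta,\theta+\theta')(t-s)^{-\theta-\theta'}.
\]
Hence the covariance $\Gamma(\theta,\theta')$ of the two versions of $Z_k(g)$ is smooth on $(0,\frac1{2q})^2$. Their squared $L^2$ distance is the integral of $\partial_1\partial_2\Gamma$ over $[\theta,\theta']^2$. This proves the claim for $p=2$, and hypercontractivity gives the rest.
\end{proof}

Formally, $Z_k(g)$ is the integral of $g$ against the $k$-th Wick power of a Gaussian field. Adding a constant $m\in\R$ to that field leads to the definition
\[
Z_k^m(g):=\sum_{j=0}^k\binom kj m^jZ_{k-j}(g).
\]
Replacing $W$ by $-W$ shows that
\begin{equation}\label{eq:parity}
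Z_k^{-m}(g)\overset{d}{=}Z_k^m(g)\qquad\text{for even }k.
\end{equation}
Call $\phi\in C^\infty(\R)$ \emph{tempered} if $\phi$ and each of its derivatives grow at most polynomially. A \emph{local functional} $F$ is a finite sum of terms $\phi(Z_k(g))$ with tempered $\phi$, where $\phi$, $k$, and $g$ may vary from term to term. Let $F_i$ be obtained by replacing every $g$ with $g(\cdot-i)$, and let $F^m$ be obtained by replacing every $Z_k$ with $Z_k^m$. The order of vanishing at zero of the smooth function
\[
\Phi_F(m):=\E F^m
\]
plays the role of the Hermite rank.

\begin{Proposition}\label{prop:red}
Let $K\geq1$ be an integer and let $F$ be a local functional with $\Phi_F(m)=O(|m|^K)$ as $m\to0$. For every $p\geq2$ and $\kappa>\max\{1/2,1-K\theta\}$, there is a constant $C$ such that
\[
\Big\|\sum_{i=0}^{N-1}w_iF_i\Big\|_p\leq CN^\kappa
\]
for all $N\geq1$ and all deterministic $w_i\in[-1,1]$. The constant depends on the functions $\phi$ only through polynomial bounds on their first $K$ derivatives.
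\end{Proposition}

\begin{proof}
Let $\partial^jF_i$ be the $j$-th derivative of $F_i^m$ at $m=0$, so that $\E\,\partial^jF_i=\Phi_F^{(j)}(0)$. Let $W'$ be either $W$ or an independent copy of $W$, and mark by a prime the variables built from $W'$. We first show that, for $1\leq j\leq K$, $i\neq h$, and every even integer $p$,
\begin{equation}\label{eq:key}
\Big\|\big\langle D^jF_i,(D^jF_h)'\big\rangle_{L^2(\R^j)}-|i-h|^{-2j\theta}\,\partial^jF_i\,(\partial^jF_h)'\Big\|_p\leq C|i-h|^{-1-2j\theta}.
\end{equation}
All the factors are bounded in every $L^p$, so only large $|i-h|$ matter. By bilinearity, it suffices to pair one summand of $F_i$ with one summand of $F_h$.

For $\epsilon>0$, set $e_s^\epsilon(x):=c_\theta(s-x+\epsilon)^{-1/2-\theta}\one_{\{x<s\}}$ and $\xi_k^\epsilon(s):=I_k((e_s^\epsilon)^{\otimes k})$, with $\xi^\epsilon_0=1$. As $\epsilon\downarrow0$, the kernel of $\int g(s)\xi_k^\epsilon(s)\dd s$ converges in $L^2$ by dominated convergence. This variable therefore tends to $Z_k(g)$ in every $L^p$, together with its Malliavin derivatives. Moreover, $\langle e^\epsilon_s,e^\epsilon_t\rangle$ increases to $|s-t|^{-2\theta}$, and by Dini's theorem the convergence is locally uniform off the diagonal.

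For a summand $\phi(V)$ with $V=Z_k(g(\cdot-i))$, the Fa\`a di Bruno formula gives
\[
D^j\phi(V)=\sum_\pi\phi^{(|\pi|)}(V)\,T_{\pi,i},\qquad \partial^j\phi(V)=\sum_\pi\phi^{(|\pi|)}(V)\,t_{\pi,i}.
\]
The sums run over the partitions $\pi$ of $\{1,\dots,j\}$ with blocks of size at most $k$. To describe the coefficients, write $s=(s_B)_{B\in\pi}$, let $\pi(\alpha)$ be the block that contains $\alpha$, and put
\[
U^\epsilon_{\pi,i}(s):=\prod_{B\in\pi}\frac{k!}{(k-|B|)!}\,g(s_B-i)\,\xi^\epsilon_{k-|B|}(s_B).
\]
Then, with limits in every $L^p$,
\[
T_{\pi,i}=\lim_{\epsilon\downarrow0}\int U^\epsilon_{\pi,i}(s)\bigotimes_{\alpha=1}^je^\epsilon_{s_{\pi(\alpha)}}\dd s,\qquad t_{\pi,i}=\lim_{\epsilon\downarrow0}\int U^\epsilon_{\pi,i}(s)\dd s.
\]
Use the same notation, with primes, for the second summand. The difference $\langle T_{\pi,i},T'_{\pi',h}\rangle-|i-h|^{-2j\theta}t_{\pi,i}t'_{\pi',h}$ is the limit of
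\[
J^\epsilon:=\iint U^\epsilon_{\pi,i}(s)\,U'^{\,\epsilon}_{\pi',h}(s')\,\Lambda^\epsilon(s,s')\dd s\dd s',\qquad
\Lambda^\epsilon(s,s'):=\prod_{\alpha=1}^j\big\langle e^\epsilon_{s_{\pi(\alpha)}},e^\epsilon_{s'_{\pi'(\alpha)}}\big\rangle-|i-h|^{-2j\theta}.
\]
On the domain of integration, $s_B-i$ and $s'_{B'}-h$ are bounded. With the supremum taken over that domain, it follows that $\limsup_{\epsilon\downarrow0}\sup|\Lambda^\epsilon|\leq C|i-h|^{-1-2j\theta}$.

All joint moments of the variables $\xi^\epsilon_k(s)$ and their primed versions are non-negative, by the diagram formula. If we expand the $p$-th power, we thus see that $\E(J^\epsilon)^p$ can only increase when $\Lambda^\epsilon$ is replaced by $\sup|\Lambda^\epsilon|$ and each $g$ by $|g|$. After this replacement, the integral factorizes into variables of the form $\int|g(s-i)|\xi_k^\epsilon(s)\dd s$, which are bounded in every $L^p$. Hence $\|J^\epsilon\|_p\leq C\sup|\Lambda^\epsilon|$. H\"older's inequality takes care of the factors $\phi^{(|\pi|)}(V)$, and \eqref{eq:key} follows.

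Now let $\Sigma:=\sum_{i<N}w_iF_i$, so that $\E\Sigma=0$. For $1\leq j<K$, take expectations in \eqref{eq:key} with independent $W'$. Since $\Phi_F^{(j)}(0)=0$, we get $|\langle\E D^jF_i,\E D^jF_h\rangle|\leq C(1+|i-h|)^{-1-2j\theta}$, and so $\|\E D^j\Sigma\|^2_{L^2(\R^j)}\leq CN$. For $j=K$, estimate \eqref{eq:key} with $W'=W$ gives
\[
\big\|\,\|D^K\Sigma\|^2_{L^2(\R^K)}\big\|_{p/2}\leq C\sum_{i,h<N}(1+|i-h|)^{-2K\theta}\leq CN^{2\kappa}.
\]
Finally, the Gaussian Poincar\'e inequality $\|U-\E U\|_p\leq C_p\|DU\|_p$ holds for Hilbert space valued $U$ \cite[Theorem 2.2]{Pis86}. We apply it successively to $\Sigma,D\Sigma,\dots,D^{K-1}\Sigma$ to obtain the claim.
\end{proof}

\begin{Remark}\label{rem:BC}
Suppose that $\max_{k\leq N}\|\Sigma_{N,k}\|_p=O(N^\kappa)$ for all $p$ and all $\kappa>\kappa_0$. Then $\|\max_{k\leq N}|\Sigma_{N,k}|\|_p=O(N^{\kappa+1/p})$. Taking $p$ large and using the Borel--Cantelli lemma, we get $\max_{k\leq N}|\Sigma_{N,k}|=O(N^\kappa)$ for all $\kappa>\kappa_0$, both almost surely and in every $L^p$.
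\end{Remark}

\section{Variations of the Hermite process}\label{sec:var}

We reconstruct the noise in two stages. The first extracts $Z_r$ from the path, and the second builds $Z$ from $Z_r$. For integers $n\geq2$ and $l\geq1$, let $\psi_n:=\one_{[0,1]}-n^{-1}\one_{[0,n]}$ and define
\[
\Delta_i^{n,l}x:=x\Big(\frac{i+l}N\Big)-x\Big(\frac iN\Big)-\frac1n\Big[x\Big(\frac{i+nl}N\Big)-x\Big(\frac iN\Big)\Big],\qquad 0\leq i\leq N-nl.
\]
The dependence on $N$ is suppressed, and sums over $i$ start at $0$.

\begin{Lemma}\label{lem:exp}
Let $\phi$ be tempered, and let $a_j(u)$ be the $j$-th Taylor coefficient of $m\mapsto\E\phi(\e^uZ_q^m(\psi_n))$ at zero. Almost surely, for every $\gamma<\rho$,
\[
\sum_{i<k}\phi\big(\e^u(N/l)^H\Delta_i^{n,l}Z\big)=k\,a_0(u)+l^\tau a_r(u)N^{1-\tau}Z_r\Big(\frac kN\Big)+O(N^{1-\tau-\gamma}),
\]
uniformly in $|u|\leq1$ and $0\leq k\leq N-nl$.
\end{Lemma}

\begin{proof}
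Consider the local functional
\[
F(u):=\phi\big(\e^ul^{-H}Z_q(\psi_n(\cdot/l))\big)-a_0(u)-l^\tau a_r(u)Z_r(1).
\]
By \eqref{eq:scaling} and the identity $\E Z_r^m(1)=m^r$,
\[
\Phi_{F(u)}(m)=\E\phi\big(\e^uZ_q^{l^\theta m}(\psi_n)\big)-a_0(u)-a_r(u)(l^\theta m)^r=O(m^{2r}),
\]
where \eqref{eq:parity} is used if $r=2$. The same holds for $\partial_uF(u)$, which is the functional associated with the function $y\phi'(y)$. By \eqref{eq:scaling}, the remainder in the statement has, as a process in $(u,k)$, the law of $\Sigma_k(u):=\sum_{i<k}F_i(u)$. We have $\sup_{|u|\leq1}|\Sigma_k(u)|\leq\int_{-1}^1(|\Sigma_k|+|\partial_u\Sigma_k|)\dd u$. Now apply Proposition \ref{prop:red} with $K=2r$ and Remark \ref{rem:BC}, and note that $\max\{1/2,1-2\tau\}=1-\tau-\rho$.
\end{proof}

We need a Lipschitz function $\phi$ for which $a_r(0)\neq0$. Set
\[
\phi_n(y):=\big(n\sin(y/n)\big)^{4-r},
\]
and let $b_n(H)$ be the coefficient $a_r(0)$ that belongs to $\phi_n$ and $\psi_n$.

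\begin{Lemma}\label{lem:nondeg}
Each $b_n$ is locally Lipschitz on $(1/2,1)$, and $\lim_{n\to\infty}b_n(H)\in(0,\infty)$ for every $H$.
\end{Lemma}

\begin{proof}
With $Y_k:=Z_k(\psi_n)$, we have
\[
b_n(H)=\begin{cases}q\,\E[\phi_n'(Y_q)Y_{q-1}],& q\text{ odd},\\[3pt]
\frac12\E\big[q^2\phi_n''(Y_q)Y_{q-1}^2+q(q-1)\phi_n'(Y_q)Y_{q-2}\big],& q\text{ even},\end{cases}
\]
so the first claim follows from Lemma \ref{lem:lip}. Next, $Y_0=0$, while for $k\geq1$ we have $Y_k=Z_k(1)-Z_k(n)/n\to Z_k(1)$ in every $L^p$. The functions $\phi_n'$ and $\phi_n''$ are bounded by $C(1+y^2)$ uniformly in $n$, and they converge locally uniformly to the derivatives of $y^{4-r}$. For even $q$, orthogonality of chaoses gives $b_n(H)\to q^2\E Z_{q-1}(1)^2>0$. For odd $q\geq3$, we get $b_n(H)\to3q\,\E[Z_q(1)^2Z_{q-1}(1)]$. This is positive, as the triangle with edge multiplicities $\frac{q+1}2,\frac{q-1}2,\frac{q-1}2$ has degrees $q,q,q-1$.
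\end{proof}

Consequently, $n(H):=\min\{n\geq2:\ b_n(H)>1/n\}$ is finite, and $n(H')\leq n(H)$ for all $H'$ near $H$.

We turn to the second stage. For each $j$, the moment $\E(Z_r^m(1))^j$ is a monic polynomial of degree $j$ in $m^r$; for $r=2$ this uses \eqref{eq:parity}. Solving a triangular system, we find a unique monic polynomial $P_H$ of degree $q/r$ such that
\[
\E P_H(Z_r^m(1))=m^q,\qquad m\in\R.
\]
Its coefficients are polynomials in the joint moments of $Z_1(1)$ and $Z_r(1)$, so they are locally Lipschitz in $H$. For $q=2$, we have $P_H(y)=y$. Given $y\in C([0,1])$ and $M\geq1$, let $\Pi_M^Hy$ be the linear interpolation of the values
\begin{equation}\label{eq:Pi}
\Pi_M^Hy\Big(\frac kM\Big):=M^{-H}\sum_{i<k}P_H\Big(M^{1-\tau}\Big[y\Big(\frac{i+1}M\Big)-y\Big(\frac iM\Big)\Big]\Big),\qquad 0\leq k\leq M.
\end{equation}

\begin{Lemma}\label{lem:Pi}
For every $\gamma'<H-1/2$, we have $\|\Pi_M^HZ_r-Z\|_\infty=O(M^{-\gamma'})$ almost surely and in every $L^p$. Moreover, for $y,y'$ in a bounded subset of $C([0,1])$ and $H'$ near $H$,
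\begin{equation}\label{eq:stab}
\|\Pi_M^{H'}y'-\Pi_M^Hy\|_\infty\leq CM^{q+1}\big(\|y'-y\|_\infty+|H'-H|\big).
\end{equation}
\end{Lemma}

\begin{proof}
The local functional $F=P_H(Z_r(1))-Z_q(1)$ has $\Phi_F\equiv0$, so Proposition \ref{prop:red} applies with any $\kappa>1/2$. By \eqref{eq:scaling}, the errors at the points $k/M$ have the joint law of $M^{-H}\sum_{i<k}F_i$. Remark \ref{rem:BC} and the $\frac12$-H\"older continuity of $Z$ give the first claim. For the second, note that \eqref{eq:Pi} is a sum of $O(M)$ monomials in the increments of $y$. Their coefficients have the form $p_j(H)M^{j(1-\tau)-H}$, where $p_j$ is locally Lipschitz and the exponent is at most $q-1/2$. The Lipschitz constant is therefore $O(M^{q+1/2}(1+\log M))$.
\end{proof}

\section{SDEs driven by additive Hermite process}\label{sec:sde}

We now consider model \eqref{eq:model}. The drift will enter our bounds only through the quantity
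\[
\varepsilon_N(A):=N^{\beta_*-1}\sum_{i=0}^{N-2}\Big|A\Big(\frac{i+2}N\Big)-2A\Big(\frac{i+1}N\Big)+A\Big(\frac iN\Big)\Big|.
\]
If $A$ is absolutely continuous, the sum is at most $\int_0^{1-1/N}|A'(s+1/N)-A'(s)|\dd s$, which tends to zero. If $A$ has finite $p$-variation for some $p\geq1$, the sum is $O(N^{1-1/p})$ by H\"older's inequality. In these two cases we thus have, respectively,
\begin{equation}\label{eq:examples}
\varepsilon_N(A)=o(N^{\beta_*-1})\qquad\text{and}\qquad\varepsilon_N(A)=O(N^{\beta_*-1/p}).
\end{equation}
The filter $\Delta_i^{n,l}$ annihilates affine functions, so it is a fixed linear combination of consecutive second differences. Hence
\begin{equation}\label{eq:filter}
N^H\sum_i|\Delta_i^{n,l}A|\leq C_{n,l}\,N^{1-\tau}\varepsilon_N(A).
\end{equation}
The factor $N^{1-\tau}$ is also the size of the term containing $Z_r$ in Lemma \ref{lem:exp}. This is the origin of the exponent $\beta_*$.

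\subsection{Estimating all parameters}\label{sub:all}

The data are $X(i/N)$, $i=0,\dots,N$. Let $\chi(y):=\sqrt{1+y^2}-1$, and let $\|Y\|_\chi:=\inf\{s>0:\E\chi(Y/s)\leq1\}$ be the associated Luxemburg norm. Since $\chi(y)\leq|y|$, we have $\|Y\|_\chi\leq\E|Y|$. The function $\mu(H):=\|Z_q(\psi_2)\|_\chi$ is positive, and it is locally Lipschitz by Lemma \ref{lem:lip}. For $l=1,2$, let $s_l(x)$ be the Luxemburg norm of $i\mapsto\Delta_i^{2,l}x$ under the uniform distribution on $\{0,\dots,N-5\}$. Define
\[
\hat H_N:=\log_2\frac{s_2(X)}{s_1(X)},\qquad \hat s_N:=\frac{s_1(X)}{\mu(\hat H_N)},\qquad \hat\sigma_N:=N^{\hat H_N}\hat s_N.
\]
Put $\hat\tau:=r(1-\hat H_N)/q$, $n:=n(\hat H_N)$, and $(c_0,c_1,c_2):=(1,-2,1)$. We estimate $Z_r$ by
\begin{equation}\label{eq:R}
\hat R_N\Big(\frac kN\Big):=\frac{N^{\hat\tau-1}}{(2^{\hat\tau}-1)^2\,b_n(\hat H_N)}\sum_{i<k\wedge(N-4n)}\ \sum_{j=0}^2c_j\,\phi_n\bigg(\frac{\Delta_i^{n,2^j}X}{2^{j\hat H_N}\hat s_N}\bigg).
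\end{equation}
Finally, choose integers $M_N\to\infty$, by default $M_N=\lceil\log N\rceil$, and set
\[
\hat Z_N:=\begin{cases}\hat R_N,&q=2,\\ \Pi^{\hat H_N}_{M_N}\hat R_N,&q\geq3,\end{cases}\qquad\quad
\hat A_N\Big(\frac kN\Big):=X\Big(\frac kN\Big)-\hat\sigma_N\hat Z_N\Big(\frac kN\Big).
\]
Both $\hat R_N$ and $\hat A_N$ are interpolated linearly. All estimators are set to zero if $s_1(X)s_2(X)=0$, if $\hat H_N\notin(1/2,1)$, or if $N\leq4n$. They are Borel functions of the data.

\begin{Theorem}\label{thm:est}
Let $H\in(1/2,1)$ and $\sigma>0$. There is an event $\Omega_0$ of probability one with the following property. For $\omega\in\Omega_0$, $0<\gamma<\rho$, and $0<\gamma'<H-1/2$, there are finite $C$ and $N_0$ such that, for all $N\geq N_0$ and all $A\in C([0,1])$ with $\varepsilon_N(A)\leq1$, the estimators computed from $X=A+\sigma Z(\omega)$ satisfy
\begin{gather}
|\hat H_N-H|\leq CN^{-\tau},\qquad|\hat\sigma_N-\sigma|\leq CN^{-\tau}\log N,\label{eq:est1}\\
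\|\hat R_N-Z_r\|_\infty\leq C\big(N^{-\gamma}+\varepsilon_N(A)\big),\label{eq:est2}\\
\max_{k\leq N}\Big|\hat A_N\Big(\frac kN\Big)-A\Big(\frac kN\Big)\Big|\leq C\begin{cases}N^{-\gamma}+\varepsilon_N(A),&q=2,\\ M_N^{-\gamma'}+M_N^{q+1}\big(N^{-\gamma}+\varepsilon_N(A)\big),&q\geq3.\end{cases}\label{eq:est3}
\end{gather}
\end{Theorem}

\begin{proof}
Let $\Omega_0$ be the event on which $Z_r$ is $\frac12$-H\"older continuous, Lemma \ref{lem:Pi} holds, and Lemma \ref{lem:exp} holds for the countably many triples $(\phi,n,l)$ used below. All the following bounds are uniform in $A$ and $k$.

\emph{Step 1.} Apply Lemma \ref{lem:exp} with $\phi=\chi(\cdot/\mu(H))$, $n=2$, and $l=1,2$. Uniformly in $|u|\leq1$,
\[
\frac1{N-4}\sum_{i<N-4}\chi\Big(\frac{\e^u(N/l)^H\Delta_i^{2,l}Z}{\mu(H)}\Big)=a_0(u)+O(N^{-\tau}),
\]
where $a_0(0)=1$ and $a_0'(0)>0$. The left-hand side is continuous and increasing in $u$, so it takes the value $1$ at a point $u=O(N^{-\tau})$. Thus $s_l(Z)=\mu(H)(l/N)^H(1+O(N^{-\tau}))$. By the triangle inequality and \eqref{eq:filter}, $|s_l(X)-\sigma s_l(Z)|\leq s_l(A)\leq CN^{-H-\tau}$. It follows that
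\begin{equation}\label{eq:pilot}
\hat H_N=H+O(N^{-\tau}),\qquad \hat s_N=\sigma N^{-H}\big(1+O(N^{-\tau})\big),
\end{equation}
and this gives \eqref{eq:est1}.

\emph{Step 2.} For large $N$, the index $n=n(\hat H_N)$ lies in the finite set $\{2,\dots,n(H)\}$, and $b_n(\hat H_N)>1/n(H)$. In the double sum in \eqref{eq:R}, replace $X$ by $\sigma Z$ in the numerators, but keep the values of $\hat H_N$ and $\hat s_N$. As $\phi_n$ is Lipschitz, \eqref{eq:filter} and \eqref{eq:pilot} show that the sum changes by $O(N^{1-\tau}\varepsilon_N(A))$. The arguments of $\phi_n$ are now $\e^{u_j}(N/2^j)^H\Delta_i^{n,2^j}Z$, where
\[
u_j:=\log\frac{\sigma N^{-H}}{\hat s_N}+j(H-\hat H_N)\log2=O(N^{-\tau}).
\]
Lemma \ref{lem:exp} is uniform in $u$, so it applies at these data-dependent points. With $k':=k\wedge(N-4n)$, the modified sum equals
\[
k'\sum_{j=0}^2c_ja_0(u_j)+N^{1-\tau}Z_r\Big(\frac{k'}N\Big)\sum_{j=0}^2c_j2^{j\tau}a_r(u_j)+O(N^{1-\tau-\gamma}),
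\]
where the smooth functions $a_0$ and $a_r$ now belong to $\phi_n$ and $\psi_n$. The $u_j$ form an arithmetic progression, so the first sum over $j$ is a second difference of $a_0$ and is $O(N^{-2\tau})$. The second sum over $j$ equals $(2^\tau-1)^2b_n(H)+O(N^{-\tau})$. By \eqref{eq:pilot} and Lemma \ref{lem:nondeg}, the factor in front of the sums in \eqref{eq:R} is
\[
\frac{N^{\tau-1}}{(2^\tau-1)^2b_n(H)}\big(1+O(N^{-\tau}\log N)\big).
\]
Since $\gamma<\tau$, we obtain $\hat R_N(k/N)=Z_r(k'/N)+O(N^{-\gamma}+\varepsilon_N(A))$. Replacing $k'$ by $k$ and interpolating costs $O(N^{-1/2})$. This proves \eqref{eq:est2}.

\emph{Step 3.} On the grid, $\hat A_N-A=(\sigma-\hat\sigma_N)Z+\hat\sigma_N(Z-\hat Z_N)$. Hence \eqref{eq:est3} follows from \eqref{eq:est1} and \eqref{eq:est2}, combined with Lemma \ref{lem:Pi} if $q\geq3$.
\end{proof}

\begin{Remark}\label{rem:cons}
The event $\Omega_0$ does not depend on $A$, so the drift may be any function of the noise. For $q=2$, the triple $(\hat A_N,\hat\sigma_N,\hat H_N)$ is strongly consistent whenever $\varepsilon_N(A)\to0$ almost surely, and $\hat A_N$ converges uniformly. For $q\geq3$, the same is true whenever $\varepsilon_N(A)=O(N^{-c})$ for some $c>0$, and any prescribed slower decay is covered by letting $M_N$ grow more slowly. By \eqref{eq:examples}, this includes all absolutely continuous drifts for every $q\geq2$. If the left-hand side of \eqref{eq:littleo} is $O(h^\beta)$ with $\beta>\beta_*$, then $\E\varepsilon_N(A)=O(N^{\beta_*-\beta})$. In that case the estimators converge in probability, and almost surely along $N=2^j$.
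\end{Remark}

For equation \eqref{eq:SDE}, put $J_k:=N^{-1}\sum_{i=1}^kf(X(i/N))$ and
\[
\hat\lambda_N:=\frac{\sum_{k=1}^NJ_k\big(\hat A_N(k/N)-X_0\big)}{\sum_{k=1}^NJ_k^2}.
\]

\begin{Corollary}\label{cor:lambda}
Let $q\geq2$, let $f$ be continuous, and let $X$ be a continuous solution to \eqref{eq:SDE} on $[0,1]$ such that $f(X)\not\equiv0$ almost surely. Then $(\hat\lambda_N,\hat\sigma_N,\hat H_N)\to(\lambda,\sigma,H)$ almost surely. If $q=2$ and $f$ is locally Lipschitz, then $N^\gamma|\hat\lambda_N-\lambda|\to0$ almost surely for every $\gamma<\min\{H-1/2,1-H\}$.
\end{Corollary}

\begin{proof}
Here $A=X_0+\lambda J$ with $J(t)=\int_0^tf(X(s))\dd s$. Since $N^{-1}\sum_kJ_k^2\to\int_0^1J^2>0$, we have for large $N$
\[
|\hat\lambda_N-\lambda|\leq C\max_k\big(|\hat A_N(k/N)-A(k/N)|+|J_k-J(k/N)|\big),
\]
which tends to zero by Remark \ref{rem:cons}. If $f$ is locally Lipschitz, then $f(X)$ is $\frac12$-H\"older continuous, so both $\varepsilon_N(A)$ and $\max_k|J_k-J(k/N)|$ are $O(N^{-1/2})$. For $q=2$, we have $\rho=\min\{H-1/2,1-H\}$, and \eqref{eq:est3} gives the rate.
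\end{proof}

\begin{Remark}
With $H$ and $\sigma$ unknown, the exponent obtained in \cite{CKM24} is $2(1-H)(H-1/2)$ for $H\leq3/4$ and $(1-H)/2$ for $H>3/4$. The exponent in Corollary \ref{cor:lambda} is strictly larger for every $H$. The reason is that the second difference over scales in \eqref{eq:R} cancels the leading plug-in error, so that no subsampling is needed. We do not claim that these rates are optimal.
\end{Remark}

\subsection{Singularity of measures}\label{sub:sing}

For singularity, it is enough that \eqref{eq:est2} be small along a subsequence, and no rate is needed.

\begin{Theorem}\label{thm:sing}
Let $q\geq2$. There is a Borel set $\mathcal S\subset C([0,1])$ such that, almost surely, $\sigma Z\in\mathcal S$ and
\begin{equation}\label{eq:sep}
A+\sigma Z\notin\mathcal S\quad\text{for all }A\in C([0,1])\setminus\{0\}\text{ with }\liminf_{N\to\infty}\varepsilon_N(A)=0.
\end{equation}
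Moreover, let $A$ be a continuous process, defined on the same probability space as $Z$, such that $A\not\equiv0$ almost surely. Then the laws of $A+\sigma Z$ and $\sigma Z$ on $C([0,1])$ are mutually singular in each of the following cases:
\begin{enumerate}
\item[(a)] $A$ satisfies \eqref{eq:littleo};
\item[(b)] $A$ has absolutely continuous paths;
\item[(c)] $q\geq3$ and the paths of $A$ have finite $p$-variation for some $p\in[1,1/\beta_*)$;
\item[(d)] $A$ is deterministic.
\end{enumerate}
\end{Theorem}

\begin{proof}
Regard $\hat R_N$ as a Borel map of $C([0,1])$ into itself. Let $\mathcal S$ be the set of paths $x$ for which $\hat R_N(x)$ converges uniformly to a limit $R(x)$ and $\sigma\Pi_M^HR(x)\to x$ uniformly. This set is Borel. On $\Omega_0$, estimate \eqref{eq:est2} with $A=0$ gives
\begin{equation}\label{eq:RZ}
R(\sigma Z)=Z_r,
\end{equation}
and then $\sigma Z\in\mathcal S$ by Lemma \ref{lem:Pi}. Suppose that $x=A+\sigma Z\in\mathcal S$ and $\liminf_N\varepsilon_N(A)=0$. By \eqref{eq:est2}, $\hat R_N(x)\to Z_r$ along a subsequence. Hence $R(x)=Z_r$ and $x=\lim_M\sigma\Pi^H_MZ_r=\sigma Z$, so $A=0$. This proves \eqref{eq:sep}.

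In case (a), we have $\E\varepsilon_N(A)\to0$, so $\liminf_N\varepsilon_N(A)=0$ almost surely by Fatou's lemma. Cases (b) and (c) follow from \eqref{eq:examples}.

In case (d), we may assume by (b) that $A$ is not absolutely continuous. The functional $g\mapsto\int_0^1g\dd A$ on step functions is then unbounded for the $L^2([0,1])$ norm, since otherwise the Riesz theorem would provide a density for $A$. Choose step functions $g_j$ with $\int g_j\dd A=1$ and $\|g_j\|_{L^2([0,1])}\leq2^{-j}$. The kernel in \eqref{eq:cov} is integrable, so $\E Z_q(g_j)^2\leq C4^{-j}$. Almost surely, $\int g_j\dd x$ therefore tends to $0$ for $x=\sigma Z$ and to $1$ for $x=A+\sigma Z$.
\end{proof}

Two equations can be compared with no regularity of the coefficients and no uniqueness of solutions.

\begin{Corollary}
For $j=1,2$, let $f_j:[0,1]\times C([0,1])\to\R$ be Borel, and let
\[
X^j(t)=X^j(0)+\int_0^tf_j(s,X^j)\dd s+\sigma_jZ^{(j)}(t),\qquad\int_0^1|f_j(s,X^j)|\dd s<\infty\quad\text{a.s.},
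\]
where $\sigma_j>0$ and $Z^{(j)}$ has order $q\geq2$ and Hurst parameter $H_j$. If $(H_1,\sigma_1)\neq(H_2,\sigma_2)$, or if $\int_0^1|f_1-f_2|(s,X^1)\dd s>0$ almost surely, then the laws of $X^1$ and $X^2$ are mutually singular.
\end{Corollary}

\begin{proof}
Let $E_j$ be the Borel set of paths $x$ for which $f_j(\cdot,x)$ is integrable and $(\hat A_N,\hat\sigma_N,\hat H_N)(x)$ converges to $(x(0)+\int_0^\cdot f_j(s,x)\dd s,\sigma_j,H_j)$. By Remark \ref{rem:cons}, $X^j\in E_j$ almost surely. Since limits are unique, $X^1\notin E_2$ almost surely.
\end{proof}

\subsection{Estimating independent drift}\label{sub:indep}

Bound \eqref{eq:filter} allows the drift to be aligned with the noise in the worst possible way. Under independence there are cancellations, and the threshold is lower. In this subsection, $H$ and $\sigma$ are known.

\begin{Theorem}\label{thm:indep}
Let $q\geq2$ and $\beta\in(0,1]$.
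\begin{enumerate}
\item[(a)] If $\beta>H$, there are estimators $\tilde A_N$ based on $X(i/N)$, $i\leq N$, such that $\|\tilde A_N-A\|_\infty\to0$ almost surely whenever $A$ is independent of $Z$ and has $\beta$-H\"older paths. If also $A\not\equiv0$ almost surely, the laws of $X$ and $\sigma Z$ are mutually singular.
\item[(b)] If $\beta<H$, no sequence of estimators of $A(1)$ is consistent in probability for all deterministic $\beta$-H\"older functions $A$, even if the whole path of $X$ is observed.
\end{enumerate}
\end{Theorem}

\begin{proof}
(a) Let $\delta:=\beta-H$, and fix an odd integer $d\geq3$ with $d\delta>\tau$. Let $\tilde b_n$ be the coefficient of $m^r$ in the $d$-th cumulant $\cum_d(Z_q^m(\psi_n))$. This cumulant is unaffected by additive constants. Hence, as $n\to\infty$, $\tilde b_n$ tends to the coefficient of $m^r$ in $\cum_d(Z_q^m(1))$.

By multilinearity and the diagram formula, the limit is positive as soon as one connected loopless multigraph contributes to it. For even $q$, take a cycle on $d$ vertices with all multiplicities $q/2$ and delete one edge. The degrees are $q-1,q-1,q,\dots,q$. For odd $q$, take the cycle with multiplicities $(q-1)/2$ and add a perfect matching of $d-1$ of the vertices. The degrees are $q-1,q,\dots,q$. We can therefore fix $n$ with $\tilde b_n>0$.

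Write $Y^m:=Z_q^m(\psi_n)$. Let $Q_j$ be the Appell polynomials of $Y^0$ (see, e.g., \cite{AvT87}), given by the formal series $\sum_jQ_j(y)z^j/j!=\e^{zy}/\E\e^{zY^0}$. Then
\[
\sum_{j\geq0}\E Q_j(Y^m)\frac{z^j}{j!}=\exp\Big(\sum_{j\geq1}\big(\cum_j(Y^m)-\cum_j(Y^0)\big)\frac{z^j}{j!}\Big).
\]
Each difference of cumulants is a polynomial in $m^r$ without constant term. Hence $\E Q_j(Y^m)=O(|m|^r)$ for $j\geq1$, and $\E Q_d(Y^m)=\tilde b_nm^r+O(m^{2r})$. Define, with linear interpolation,
\[
\tilde R_N\Big(\frac kN\Big):=\frac{N^{\tau-1}}{\tilde b_n}\sum_{i<k\wedge(N-n)}Q_d\big(\sigma^{-1}N^H\Delta_i^{n,1}X\big).
\]
By \eqref{eq:RZ}, $Z_r$ is a Borel function of $Z$, so Fubini's theorem allows us to take $A$ deterministic. With $w_i:=\sigma^{-1}N^H\Delta_i^{n,1}A=O(N^{-\delta})$, the $i$-th summand equals
\[
\sum_{j=0}^d\binom djw_i^j\,Q_{d-j}\big(N^H\Delta_i^{n,1}Z\big).
\]
By Lemma \ref{lem:exp}, the terms with $j=0$ contribute $Z_r(k/N)+O(N^{-\rho/2})$ to $\tilde R_N(k/N)$. By Proposition \ref{prop:red} with $K=r$, together with \eqref{eq:scaling} and Remark \ref{rem:BC}, those with $0<j<d$ contribute $O(N^{-\delta/2})$. Those with $j=d$ contribute $O(N^{\tau-d\delta})$. Thus $\|\tilde R_N-Z_r\|_\infty=O(N^{-c})$ almost surely for some $c>0$. By Lemma \ref{lem:Pi}, the interpolation $\tilde A_N$ of the grid values of $X-\sigma\Pi^H_{\lceil\log N\rceil}\tilde R_N$ converges uniformly to $A$. The set $\{x:\tilde A_N(x)\to0\}$ then separates the two laws.

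(b) Suppose that $T_N$ is such a sequence, and let $Z'$ be an independent copy of $Z$. Both processes have $\beta$-H\"older paths. Conditioning on each of them in turn, we find that $T_N(\sigma Z+\sigma Z')$ converges in probability both to $\sigma Z(1)$ and to $\sigma Z'(1)$, which is impossible.
\end{proof}

\section{Equivalence of measures}\label{sec:equiv}

We now show that $\beta_*$ cannot be lowered. We may take $\sigma=1$. Let $\nu$ be the probability measure on $[0,1]$ with density proportional to $(x(1-x))^{\theta-1/2}$. This is the classical equilibrium measure of the interval: there is a constant $m_0>0$ such that
\begin{equation}\label{eq:equil}
\int|s-x|^{-2\theta}\,\nu(\mathrm{d}x)=m_0^2,\qquad s\in[0,1];
\end{equation}
see \cite{NVV99}, applied with Hurst parameter $1-\theta$. Put $v:=m_0^{-1}\int e_x\,\nu(\mathrm{d}x)$. Then
\begin{equation}\label{eq:v}
\|v\|_{L^2(\R)}=1,\qquad\int_\R v\,e_s=m_0\quad\text{for }s\in[0,1],
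\end{equation}
and $\eta:=I_1(v)$ is standard normal.

Let $S$ be a symmetric stable L\'evy process of index $1-2\theta$ that has initial law $\nu$ and is independent of $W$. It is transient, and its Green function is a constant multiple of $|x-y|^{-2\theta}$ \cite{Sat99}. We scale time so that the constant is one, and we define
\[
L(t):=2\int_0^\infty\one_{[0,t]}(S_u)\dd u,\qquad t\in[0,1].
\]
Thus the time variable of the noise is the space variable of $S$. Identity \eqref{eq:dynkin} below is the version of Dynkin's isomorphism \cite{Dyn84} that we need, and we include its short proof.

\begin{Lemma}\label{lem:dynkin}
The process $L$ is continuous and non-decreasing, $L(0)=0$, and $L(1)$ is almost surely positive and has moments of all orders. For $0\leq s<t\leq1$,
\begin{equation}\label{eq:hit}
\P\big(L(t)>L(s)\big)\leq m_0^2(t-s)^{2\theta}.
\end{equation}
For every bounded Borel function $G$ on $C([0,1])$,
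\begin{equation}\label{eq:dynkin}
\E\,G(Z_2+L)=\E\big[\eta^2G(Z_2)\big].
\end{equation}
\end{Lemma}

\begin{proof}
Let $g$ be bounded and supported in $[0,1]$, and let $T_g$ be the symmetric Hilbert--Schmidt operator on $L^2(\R)$ with kernel $\int g(s)\,e_s\otimes e_s\dd s$. Write $L(g):=2\int_0^\infty g(S_u)\dd u$. The Markov property, \eqref{eq:equil}, and \eqref{eq:v} give, for $j\geq1$,
\begin{equation}\label{eq:kac}
\E L(g)^j=2^jj!\,m_0^2\int\prod_{i=1}^jg(s_i)\prod_{i=1}^{j-1}|s_i-s_{i+1}|^{-2\theta}\dd s=j!\,\langle v,(2T_g)^jv\rangle.
\end{equation}
In particular, all moments are finite. Also, $\sum_{i<n}\E L(\one_{[i/n,(i+1)/n]})^2=Cn^{2\theta-1}\to0$. So the occupation measure has no atoms in $[0,1]$, which means that $L$ is continuous and $L(0)=0$. We have $L(1)>0$ because $S$ is right-continuous and starts in $(0,1)$.

Let $I=[s,t]$. By \eqref{eq:kac} and the strong Markov property at the entrance time of $I$,
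\[
m_0^2|I|=\E\int_0^\infty\one_I(S_u)\dd u\geq\P(S\text{ visits }I)\inf_{x\in I}\int_I|x-y|^{-2\theta}\dd y\geq\P(S\text{ visits }I)\,|I|^{1-2\theta}.
\]
This proves \eqref{eq:hit}.

If $\sup|g|$ is small, summing \eqref{eq:kac} yields $\E\e^{L(g)}=\langle v,(1-2T_g)^{-1}v\rangle$. In an orthonormal eigenbasis of $T_g$, we have $Z_2(g)=\sum_i\lambda_i(\zeta_i^2-1)$ and $\eta=\sum_iv_i\zeta_i$ with independent standard normal $\zeta_i$. Under the probability measure with density proportional to $\e^{Z_2(g)}$, the $\zeta_i$ are independent centred normal variables with variances $(1-2\lambda_i)^{-1}$. Therefore
\[
\E\big[\eta^2\e^{Z_2(g)}\big]=\langle v,(1-2T_g)^{-1}v\rangle\,\E\e^{Z_2(g)}=\E\e^{Z_2(g)+L(g)}.
\]
Now let $g$ range over small step functions. The finite-dimensional distributions of the two measures in \eqref{eq:dynkin} then have the same moment generating functions near the origin, so the measures coincide.
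\end{proof}

\begin{Theorem}\label{thm:girsanov}
For every $q\geq2$ and $H\in(1/2,1)$, there is a continuous process $A$ with $A(0)=0$ and $A\not\equiv0$ almost surely such that
\begin{equation}\label{eq:bigO}
\E|A(t)-A(s)|\leq C|t-s|^{\beta_*},\qquad s,t\in[0,1],
\end{equation}
and such that, for every bounded Borel function $G$ on $C([0,1])$,
\begin{equation}\label{eq:girsanov}
\E\,G(Z+A)=\E[\mathcal E\,G(Z)],\qquad\mathcal E:=\begin{cases}\e^{\eta-1/2},&q\text{ odd},\\ \eta^2,&q\text{ even}.\end{cases}
\end{equation}
In particular, the laws of $Z+A$ and $Z$ are equivalent. For odd $q$, the paths of $A$ are H\"older continuous of every order below $\beta_*$. For $q=2$, one can take $A=L$, which is non-decreasing and independent of $Z$.
\end{Theorem}

\begin{proof}
\emph{Odd $q$.} By \eqref{eq:v}, the Cameron--Martin shift of $W$ in the direction $v$ turns $Z_k(t)$ into $Z_k^{m_0}(t)$ for $t\in[0,1]$. Set
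\[
A(t):=Z_q^{m_0}(t)-Z(t)=\sum_{j=1}^q\binom qjm_0^jZ_{q-j}(t).
\]
By the Cameron--Martin theorem, $(Z_1^{m_0},Z+A)$ has the law of $(Z_1,Z)$ under the measure $\mathcal E\dd\P$. This gives \eqref{eq:girsanov}. The roughest summand of $A$ is $Z_{q-1}$, whose Hurst parameter is $H+\theta=\beta_*$. This gives \eqref{eq:bigO} and the H\"older continuity. Identity \eqref{eq:RZ} remains valid under $\mathcal E\dd\P$, so $R(Z+A)(t)=Z_1(t)+m_0t$ almost surely. As $R(Z)=Z_1$, we conclude that $A\not\equiv0$.

\emph{Even $q$.} By \eqref{eq:dynkin} and Lemma \ref{lem:Pi}, the processes $\Pi_M^H(Z_2+L)$ converge uniformly, almost surely, to a continuous process $Z^*$. The pair $(Z_2+L,Z^*)$ has the law of $(Z_2,Z)$ under $\eta^2\dd\P$. The convergence also holds in $L^2$, because
\[
\E\|\Pi_M^H(Z_2+L)-Z^*\|_\infty^2=\E\big[\eta^2\|\Pi_M^HZ_2-Z\|_\infty^2\big]\to0.
\]
Set $A:=Z^*-Z$, so that \eqref{eq:girsanov} holds. As above, $R(Z+A)=Z_2+L\neq R(Z)$, whence $A\not\equiv0$. For $q=2$, the map $\Pi_M^H$ is linear interpolation on paths that start at zero, and so $A=L$.

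It remains to prove \eqref{eq:bigO}. Fix $s<t$, and write $\delta x:=x(t)-x(s)$. We show that $\delta A$ vanishes with high probability, and we compute its second moment.

The increment of $\Pi^H_My$ between $\lceil Ms\rceil/M$ and $\lfloor Mt\rfloor/M$ depends only on the increments of $y$ within $[s,t]$. Letting $M\to\infty$, we see that $\delta A=0$ almost surely on the event $\{\delta L=0\}$. By \eqref{eq:hit},
\begin{equation}\label{eq:sparse}
\P(\delta A\neq0)\leq m_0^2(t-s)^{2\theta}.
\end{equation}

Conditionally on $L$, the variable $\delta\big(\Pi_M^H(Z_2+L)-\Pi_M^HZ_2\big)$ is a polynomial of degree at most $q/2-1$ in the increments of $Z_2$, because the terms of top degree cancel. It lies in the chaoses of order at most $q-2$ and is thus orthogonal to $\delta Z$. Passing to the limit in $L^2$ gives $\E[\delta A\,\delta Z]=0$. Let $D_v$ denote the derivative in the direction $v$. By Gaussian integration by parts,
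\[
\E(\delta A)^2=\E(\delta Z^*)^2-\E(\delta Z)^2=\E\big[(\eta^2-1)(\delta Z)^2\big]=2\E(D_v\delta Z)^2+2\E\big[\delta Z\,D_v^2\delta Z\big].
\]
The last term vanishes by orthogonality of chaoses, and $D_v\delta Z=qm_0\,\delta Z_{q-1}$ by \eqref{eq:v}. Hence $\E(\delta A)^2=C(t-s)^{2H+2\theta}$. Combining this with \eqref{eq:sparse} and the Cauchy--Schwarz inequality, we get
\[
\E|\delta A|\leq\P(\delta A\neq0)^{1/2}\|\delta A\|_2\leq C(t-s)^{H+2\theta}=C(t-s)^{\beta_*}.
\]
In both cases $\mathcal E>0$ almost surely, so the laws are equivalent.
\end{proof}

\begin{Remark}\textbf{(Sharpness)}
The drift in Theorem \ref{thm:girsanov} satisfies \eqref{eq:littleo} with $O$ in place of $o$. By Fatou's lemma, it also satisfies $\liminf_N\varepsilon_N(A)<\infty$ almost surely. Hence the vanishing required in \eqref{eq:sep} and in Theorem \ref{thm:sing}(a) cannot be relaxed to boundedness. Estimation breaks down at the same point. Indeed, if an estimator of the drift satisfies $T_N(Z)\to0$ in probability, then $T_N(Z+A)\to0$ in probability by \eqref{eq:girsanov}, although $A\not\equiv0$.
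\end{Remark}

\begin{Remark}\textbf{(The Rosenblatt process)}
For $q=2$, the drift $L$ shows that absolute continuity in Theorem \ref{thm:sing}(b) cannot be replaced by bounded variation. Since $L=(Z+L)-Z$ is H\"older continuous of every order below $H$, the exponent in the singularity statement of Theorem \ref{thm:indep}(a) is sharp as well. Conditioning on $L$ in the previous remark shows that no estimator is consistent for all deterministic continuous non-decreasing drifts. This is so even though, by Theorem \ref{thm:sing}(d), any two of these drifts give mutually singular laws.
\end{Remark}

\begin{Remark}
For odd $q$, Theorems \ref{thm:sing}(c) and \ref{thm:girsanov} show that $\beta_*$ is also the critical exponent on the scale of H\"older spaces. For even $q$, the critical drift owes its regularity in the mean to being constant on most short intervals, see \eqref{eq:sparse}. We do not determine the critical H\"older exponent for noise-dependent drifts in that case.
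\end{Remark}

\begin{thebibliography}{99}

\bibitem{FP26} M. Abouzaid, A. J. Blumberg, M. Hairer, et al. First Proof. arXiv:2602.05192, 2026.

\bibitem{AvT87} F. Avram and M. S. Taqqu. Noncentral limit theorems and Appell polynomials. \emph{Ann. Probab.}, 15:767--775, 1987.

\bibitem{ALT26} A. Ayache, L. Loosveldt, and C. A. Tudor. Modified weighted power variations of the Hermite process and applications to integrated volatility. arXiv:2601.02025, 2026.

\bibitem{AT23} A. Ayache and C. A. Tudor. Asymptotic normality for a modified quadratic variation of the Hermite process. arXiv:2304.10947, 2023.

\bibitem{BGT15} T. Bojdecki, L. G. Gorostiza, and A. Talarczyk. From intersection local time to the Rosenblatt process. arXiv:1307.6159, 2013.

\bibitem{CTV11} A. Chronopoulou, C. A. Tudor, and F. G. Viens. Self-similarity parameter estimation and reproduction property for non-Gaussian Hermite processes. \emph{Commun. Stoch. Anal.}, 5:161--185, 2011.

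\bibitem{CK25} P. \v Coupek and P. K\v r\'i\v z. Inference for SDEs driven by Hermite processes. arXiv:2506.16916, 2025.

\bibitem{CKM24} P. \v Coupek, P. K\v r\'i\v z, and B. Maslowski. Parameter estimation and singularity of laws on the path space for SDEs driven by Rosenblatt processes. arXiv:2403.12610, 2024.

\bibitem{DU99} L. Decreusefond and A. S. \"Ust\"unel. Stochastic analysis of the fractional Brownian motion. \emph{Potential Anal.}, 10:177--214, 1999.

\bibitem{DM79} R. L. Dobrushin and P. Major. Non-central limit theorems for non-linear functionals of Gaussian fields. \emph{Z. Wahrsch. Verw. Gebiete}, 50:27--52, 1979.

\bibitem{Dyn84} E. B. Dynkin. Gaussian and non-Gaussian random fields associated with Markov processes. \emph{J. Funct. Anal.}, 55:344--376, 1984.

\bibitem{MR99} M. B. Marcus and J. Rosen. Renormalized self-intersection local times and Wick power chaos processes. \emph{Mem. Amer. Math. Soc.}, 142(675), 1999.

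\bibitem{NVV99} I. Norros, E. Valkeila, and J. Virtamo. An elementary approach to a Girsanov formula and other analytical results on fractional Brownian motions. \emph{Bernoulli}, 5:571--587, 1999.

\bibitem{NT19} I. Nourdin and T. T. D. Tran. Statistical inference for Vasicek-type model driven by Hermite processes. \emph{Stochastic Process. Appl.}, 129:3774--3791, 2019.

\bibitem{Nua06} D. Nualart. \emph{The Malliavin Calculus and Related Topics}. Springer, 2nd edition, 2006.

\bibitem{PT11} G. Peccati and M. S. Taqqu. \emph{Wiener Chaos: Moments, Cumulants and Diagrams}. Springer, 2011.

\bibitem{Pis86} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, pages 167--241. Springer, 1986.

\bibitem{Sat99} K. Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.

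\bibitem{Taq79} M. S. Taqqu. Convergence of integrated processes of arbitrary Hermite rank. \emph{Z. Wahrsch. Verw. Gebiete}, 50:53--83, 1979.

\bibitem{Tud13} C. A. Tudor. \emph{Analysis of Variations for Self-similar Processes}. Springer, 2013.

\bibitem{TV09} C. A. Tudor and F. G. Viens. Variations and estimators for self-similarity parameters via Malliavin calculus. \emph{Ann. Probab.}, 37:2093--2134, 2009.

\end{thebibliography}

\end{document}
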